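\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Problem}{Problem}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\col}{col}

\title{A Short Proof of Cooperative Global Robust Stabilization for a Class of Nonlinear Multi-Agent Systems, with an Application}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Liu and Huang concerns nonlinear agents with unity relative degree, known control directions, and exponentially input-to-state stable inverse dynamics whose Lyapunov functions have a quadratic lower bound near the origin. It states that distributed output feedback through finitely many switching $\mathcal M$ matrices stabilizes such agents globally and robustly, provided that the average dwell time is large enough. We give a short, self-contained proof. A weighted maximum norm reduces the network to one scalar inequality, and the tangent line inequality for a convex function handles the inverse dynamics. The resulting dwell time bound is explicit and always finite, whereas the original construction can produce an infinite one. We also recover the application to cooperative output regulation over directed switching networks.
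\end{abstract}

\noindent\emph{Key words:} Cooperative control, robust stabilization, $\mathcal M$ matrices, weighted maximum norm, average dwell time.

\section{Introduction}\label{sec:intro}

We study $N$ agents with dynamics
\begin{equation}\label{plant}
\begin{split}
\dot Z_i&=F_i(Z_i,e_i,d(t)),\\
\dot e_i&=G_i(Z_i,e_i,d(t))+b_i\bar u_i,\qquad i=1,\dots,N.
\end{split}
\end{equation}
Agent $i$ has internal state $Z_i\in\R^{n_i}$, output $e_i\in\R$ and input $\bar u_i\in\R$. The disturbance $d$ is measurable and stays in a known compact set $\mathbb D\subset\R^{n_d}$. The maps $F_i$ and $G_i$ are locally Lipschitz and vanish whenever $(Z_i,e_i)=0$. The unknown constants $b_i$ satisfy $b_i\ge b_m$ for a known $b_m>0$.\footnote{The proof in \cite{LH} also takes the $b_i$ positive. A known negative sign is absorbed into $\bar u_i$. We do not need the upper bound on $|b_i|$ assumed there.}

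The network is given by matrices $H_p\in\R^{N\times N}$, $p\in\mathcal P=\{1,\dots,n_0\}$. Each is an $\mathcal M$ matrix: it has no positive entry off the diagonal, and $-H_p$ is Hurwitz. A right-continuous, piecewise constant signal $\sigma:[0,\infty)\to\mathcal P$ selects the active matrix. We write $\sigma\in S_{ave}[\tau_d,N_0]$ if $\sigma$ switches at most $N_0+(t-s)/\tau_d$ times in every interval $(s,t]$. Agent $i$ measures only its virtual output $e_{vi}$, so the admissible control laws are
\begin{equation}\label{law}
\bar u_i=k_i(e_{vi}),\qquad e_{vi}=(H_{\sigma(t)}e)_i,\qquad i=1,\dots,N,
\end{equation}
where $e=\col(e_1,\dots,e_N)$, and each $k_i$ is smooth with $k_i(0)=0$.

\begin{Problem}\label{prob}
Find $\tau_d$, $N_0$ and a control law \eqref{law} that make the origin of \eqref{plant} globally asymptotically stable for all admissible $d$ and $b_i$ and all $\sigma\in S_{ave}[\tau_d,N_0]$.
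\end{Problem}

Dong and Huang \cite{DH} treated a single symmetric matrix. Liu and Huang \cite{LH0} allowed switching among symmetric matrices, under a growth condition on $G_i$. The same authors then dropped both symmetry and the growth condition in \cite[Theorem 3.1]{LH}, which is the theorem proved here.

Their argument first extends the changing supply pair technique of \cite{ST} to exponentially input-to-state stable (exp-ISS) systems. It then passes to the coordinates $H_pe$ and uses the diagonal stability theorem to find positive diagonal matrices $D_p$ with $D_pH_p+H_p^TD_p$ positive definite. Following \cite{SH}, it builds Lyapunov functions from integrals of the feedback gain that is still to be chosen. Two uses of a bounding lemma from \cite{Huang} and a stability theorem for switched systems complete the argument. We know of no other proof of this theorem. Later designs for fixed directed graphs \cite{LH2,PH} also rely on diagonal stability, integrals of the gain and changing supply functions.

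We stay in the coordinates $e$ and follow only the agent with the largest weighted error. Its virtual output has the sign of its own error and is at least as large as that weighted error. This agent can therefore be treated as a scalar system under high-gain feedback, and the inputs of the other agents never enter the estimate. For the inverse dynamics we use a convex rescaling, which turns the change of supply pair into a one-line inequality. The proof needs two elementary lemmas, both proved in Section~\ref{sec:pre}, and none of the results listed in the preceding paragraph. Our Lyapunov functions do not contain the gain, so their ratios are plainly bounded. This also settles a point that \cite{LH} leaves unchecked (Remark~\ref{rem:finite}).

The ingredients are known, and our contribution is their combination. Weighted maximum norms are standard Lyapunov functions for positive and monotone systems \cite{FBJ,Rantzer}, also under average dwell time switching \cite{Dong}. Following an extremal agent is a familiar device in consensus theory \cite{LFM,Yang}, and \cite{Yang} uses it together with the tangent inequality. The idea of rescaling an ISS Lyapunov function comes from Sontag and Teel \cite{ST}, and the final count of switches from Hespanha and Morse \cite{HM}.

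\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\col$ for the stacking of vectors, and $\one$ for the vector of ones. Inequalities between vectors or matrices are entrywise. Smooth means at least $C^2$.

\section{Preliminaries}\label{sec:pre}

The first lemma is all that we need about the network.

\begin{Lemma}\label{lem:max}
Let $H$ be an $\mathcal M$ matrix.

(i) There is a vector $\xi\ge\one$ with $H\xi\ge\one$.

(ii) For any such $\xi$ and any $e\in\R^N$, put $r=\max_j|e_j|/\xi_j$. If an index $i$ and a sign $\kappa\in\{-1,1\}$ satisfy $\kappa e_i=\xi_ir$, then $\kappa(He)_i\ge r$.
\end{Lemma}

\begin{proof}
Part (i): Take $c\ge1$ with $cI-H\ge0$. For $t\ge0$,
\[
\exp(-tH)=\exp(-ct)\exp\big(t(cI-H)\big)\ge\exp(-ct)I.
\]
Since $-H$ is Hurwitz, integration over $[0,\infty)$ gives $H^{-1}\ge c^{-1}I$. Hence $\xi=cH^{-1}\one$ works.

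Part (ii): The vector $r\xi-\kappa e$ is nonnegative and its $i$th entry is zero. The off-diagonal entries of $H$ are nonpositive, so $(H(r\xi-\kappa e))_i\le0$. Thus $\kappa(He)_i\ge r(H\xi)_i\ge r$.
\end{proof}

The second lemma turns bounds on sublevel sets into a global bound. It is the classical construction of a rapidly growing entire function, usually attributed to Poincar\'e.

\begin{Lemma}\label{lem:major}
Let $f,w:X\to[0,\infty)$ be functions on a set $X$. Suppose that for each integer $n\ge1$ there is $C_n\ge1$ with $f\le C_nw$ on $\{w\le n\}$. Then $f\le a(w)w$ on $X$ for some everywhere convergent power series $a$ with nonnegative coefficients and $a(0)\ge1$.
\end{Lemma}

\begin{proof}
Choose integers $m_n\ge n$ with $(1+1/n)^{m_n}\ge C_{n+2}$, and let
\[
a(s)=C_2+\sum_{n\ge1}(s/n)^{m_n}.
\]
The series converges, because each term with $n\ge2|s|$ has modulus at most $2^{-n}$. If $w\le2$, then $a(w)\ge C_2$. If $n+1\le w\le n+2$ with $n\ge1$, the $n$th term alone gives $a(w)\ge C_{n+2}$.
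\end{proof}

\section{Main Result}\label{sec:main}

The hypothesis on the inverse dynamics is that of \cite[Assumption 1]{LH}.

\begin{Assumption}\label{ass:iss}
There are $\lambda>0$ and, for each $i$, a $C^1$ function $V_i$, class $\mathcal K_\infty$ functions $\alpha_{1i},\alpha_{2i}$ and a smooth positive definite function $\pi_i$ such that, for all $Z_i$, $e_i$ and $d\in\mathbb D$,
\begin{gather*}
\alpha_{1i}(\|Z_i\|)\le V_i(Z_i)\le\alpha_{2i}(\|Z_i\|),\\
\frac{\partial V_i}{\partial Z_i}F_i(Z_i,e_i,d)\le-\lambda V_i(Z_i)+\pi_i(e_i).
\end{gather*}
Moreover, $\limsup_{s\to0^+}s^2/\alpha_{1i}(s)<\infty$.
\end{Assumption}

For each $H_p$ fix any vector $\xi^p$ as in Lemma~\ref{lem:max}(i), and define
\begin{equation}\label{consts}
\|e\|_{(p)}=\max_i\frac{|e_i|}{\xi^p_i},\qquad
L=\max_{p,i}\xi^p_i,\qquad
\mu_0=\max_{p,p',i}\bigg(\frac{\xi^p_i}{\xi^{p'}_i}\bigg)^2\ge1.
\end{equation}

\begin{Theorem}\label{thm:main}
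Let Assumption~\ref{ass:iss} hold and fix any $\lambda_0\in(0,\lambda)$. There is a positive real analytic function $\rho$ such that the control law
\begin{equation}\label{control}
\bar u_i=-\rho(e_{vi})\,e_{vi},\qquad i=1,\dots,N,
\end{equation}
solves Problem~\ref{prob} for every $\tau_d>(\ln\mu_0)/\lambda_0$ and every $N_0$. The function $\rho$ does not depend on $\sigma$, $\tau_d$ or $N_0$.
\end{Theorem}

\begin{proof}
Write $Z=\col(Z_1,\dots,Z_N)$, $G=\col(G_1,\dots,G_N)$, $\varepsilon=\lambda-\lambda_0$, and
\[
V(Z)=\sum_iV_i(Z_i),\qquad \Pi(e)=\|e\|^2+\frac1\lambda\sum_i\pi_i(e_i).
\]
Then $\dot V\le\lambda(\Pi-V)$. Here and below, derivatives are taken along solutions, for almost every $t$.

\emph{Step 1: the inverse dynamics.} The set where $\max\{V,\Pi\}\le n$ is bounded. On it, $\|G\|^2$ is at most a constant times $\|Z\|^2+\|e\|^2$, uniformly in $d\in\mathbb D$, by the Lipschitz property. Also $\|e\|^2\le\Pi$, and $\|Z\|^2$ is at most a constant times $V$, because $s^2/\alpha_{1i}(s)$ is bounded on every interval $(0,R]$. So Lemma~\ref{lem:major} applies to $f=\|G\|^2$ and $w=\max\{V,\Pi\}$, as functions of $(Z,e,d)$. With $\Theta(s)=a(s)s$ it gives
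\begin{equation}\label{Gbound}
\|G\|^2\le\Theta(V)+\Theta(\Pi).
\end{equation}
On $[0,\infty)$ the function $\Theta$ is increasing and convex, and $\Theta(s)\ge s$. A convex function lies above its tangents, so
\begin{equation}\label{tangent}
\frac{d}{dt}\Theta(V)\le\lambda\Theta'(V)(\Pi-V)\le\lambda\Theta(\Pi)-\lambda\Theta(V).
\end{equation}

\emph{Step 2: the gain.} The smooth function $\Theta(\Pi(e))$ attains its minimum value $0$ at $e=0$, so on each bounded set it is at most a constant times $\|e\|_{(p)}^2$. Apply Lemma~\ref{lem:major} on $\mathcal P\times\R^N$ with $w=\|e\|_{(p)}^2$. It gives a series $\tilde a$ such that $\rho(s)=\tilde a(s^2)$ satisfies, for all $p$ and $e$,
\begin{equation}\label{gain}
\rho(\|e\|_{(p)})\|e\|_{(p)}^2\ge\frac{L}{2b_m}\Big[\Big(1+\frac\lambda\varepsilon\Big)\Theta(\Pi(e))+(1+\lambda_0)\|e\|_{(p)}^2\Big].
\end{equation}
This $\rho$ is real analytic, positive, even, and nondecreasing on $[0,\infty)$.

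\emph{Step 3: decay between switches.} Let
\begin{equation}\label{U}
U_p(Z,e)=\frac1\varepsilon\Theta(V(Z))+\|e\|_{(p)}^2.
\end{equation}
Take a closed-loop solution on an open interval where $\sigma=p$. The function $r(t)=\|e(t)\|_{(p)}$ is locally Lipschitz, so at almost every $t$ it is differentiable and \eqref{plant} holds. At such a $t$, choose $i$ and $\kappa\in\{-1,1\}$ with $\kappa e_i(t)=\xi_i^pr(t)$. The nonnegative function $\xi_i^pr-\kappa e_i$ vanishes at $t$, hence so does its derivative. Since $\kappa e_{vi}\ge r$ by Lemma~\ref{lem:max}(ii),
\[
\xi_i^p\dot r=\kappa\dot e_i=\kappa G_i-b_i\rho(\kappa e_{vi})\,\kappa e_{vi}\le\|G\|-b_m\rho(r)r.
\]
Multiply by $2r/\xi_i^p$, and use $1\le\xi_i^p\le L$ and $2r\|G\|\le r^2+\|G\|^2$. With \eqref{Gbound} and \eqref{gain}, this yields
\[
\frac{d}{dt}r^2\le r^2+\|G\|^2-\frac{2b_m}{L}\rho(r)r^2
\le\Theta(V)-\frac\lambda\varepsilon\Theta(\Pi)-\lambda_0r^2.
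\]
Adding $1/\varepsilon$ times \eqref{tangent} cancels $\Theta(\Pi)$ and leaves
\[
\dot U_p\le-\frac{\lambda-\varepsilon}{\varepsilon}\Theta(V)-\lambda_0r^2=-\lambda_0U_p.
\]
As $U_p$ is locally Lipschitz in $t$, this inequality can be integrated between switches.

\emph{Step 4: the switches.} By \eqref{consts} and \eqref{U}, $U_{p'}\le\mu_0U_p$ for all $p,p'$. So $U(t)=U_{\sigma(t)}(Z(t),e(t))$ grows by a factor of at most $\mu_0$ at each switch. For $\sigma\in S_{ave}[\tau_d,N_0]$ and $t\ge t_0$, it follows that
\begin{equation}\label{decay}
U(t)\le\mu_0^{N_0}\exp\Big[-\Big(\lambda_0-\frac{\ln\mu_0}{\tau_d}\Big)(t-t_0)\Big]U(t_0)
\end{equation}
as long as the solution exists. The decay rate is positive, and the finitely many functions $U_p$ are continuous, positive definite and radially unbounded. Therefore every solution exists for all $t\ge t_0$, and the origin is globally asymptotically stable.
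\end{proof}

\begin{Remark}\label{rem:common}
Theorem 3.1 of \cite{LH} asserts the same conclusion for some constants $\lambda_0,\mu_0$ and some smooth positive gains $\rho_1,\dots,\rho_N$, so it follows from Theorem~\ref{thm:main}. Our $\mu_0$ is computed from the matrices $H_p$ alone. If one vector $\xi$ serves all of them, then \eqref{U} does not depend on $p$, and \eqref{control} stabilizes \eqref{plant} for every switching signal.
\end{Remark}

\begin{Remark}\label{rem:finite}
In \cite{LH}, $\mu_0$ is a supremum that dominates the ratios of the Lyapunov functions used there, and its finiteness is not verified. It can be infinite. Take $N=1$, $H_1=1$, $H_2=2$ and the agent $\dot Z=-Z$, $\dot e=\sinh e+\bar u$. The gain in \cite{LH} is a multiple of $\omega(e_{v1}^2)$, with $\omega$ positive and nondecreasing. At $Z=0$ the two Lyapunov functions are positive multiples of $\Omega(e^2)$ and $\Omega(4e^2)$, where $\Omega(s)=\int_0^s\omega$. A finite $\mu_0$ would give $\Omega(4s)\le C\Omega(s)$ for all $s>0$. Then $\Omega$, and hence $\omega(s)\le\Omega(2s)/s$, would grow at most polynomially. Such a gain cannot overcome $\sinh e$ for large $e$. For the same system, \eqref{consts} with $\xi^1=\xi^2=1$ gives $\mu_0=1$.
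\end{Remark}

\begin{Example}
The example in \cite{LH}, which comes from \cite{DH}, has three Lorenz agents
\begin{align*}
\dot z_{1i}&=L_{1i}(e_i-z_{1i}),\qquad \dot z_{2i}=L_{2i}z_{2i}+z_{1i}e_i,\\
\dot e_i&=L_{3i}z_{1i}-e_i-z_{1i}z_{2i}+\bar u_i.
\end{align*}
The parameters $L_{1i},L_{2i},L_{3i}$ lie within $0.2$ of $3,-3.2,1.6$, respectively, and
\[
H_1=\begin{bmatrix}2&0&-1\\-1&1&0\\-1&0&2\end{bmatrix},\qquad
H_2=\begin{bmatrix}1&0&0\\0&2&-1\\-1&-1&2\end{bmatrix}.
\]
For the function $V_i=\frac12z_{1i}^2+\frac14z_{1i}^4+\frac12z_{2i}^2$ of \cite{LH}, Young's inequality gives $\dot V_i\le-2V_i+2e_i^2+e_i^4$, so Assumption~\ref{ass:iss} holds. The vector $\xi=\col(2,3,3)$ satisfies $H_1\xi=\col(1,1,4)$ and $H_2\xi=\col(2,3,1)$. By Remark~\ref{rem:common}, the control law \eqref{control} stabilizes these agents under arbitrary switching. The guarantee in \cite{LH}, for the particular gain chosen there, requires $\tau_d>2.72$.
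\end{Example}

\section{An Application}\label{sec:app}

We now recover the output regulation result of \cite[Section 4]{LH}. The followers and the leader are
\begin{equation}\label{followers}
\begin{gathered}
\dot z_i=f_i(z_i,y_i,v,w),\qquad \dot y_i=g_i(z_i,y_i,v,w)+b_i(w)u_i,\qquad i=1,\dots,N,\\
\dot v=Sv,\qquad y_0=q(v,w).
\end{gathered}
\end{equation}
All functions are smooth, $y_i$ and $u_i$ are scalars, and $b_i(w)>0$. The parameter $w$ is constant, and $d(t)=(v(t),w)$ stays in a known compact set $\mathbb D$. The aim is to keep all states bounded and to drive the errors $e_i=y_i-y_0$ to zero.

For $p\in\mathcal P$, let $\bar{\mathcal G}_p$ be a digraph on $\{0,1,\dots,N\}$. Follower $i$ measures $e_{vi}=\sum_j(y_i-y_j)$, the sum being over the edges $(j,i)$ of $\bar{\mathcal G}_{\sigma(t)}$. This defines matrices $H_p$ with $e_{vi}=(H_{\sigma(t)}e)_i$.

\begin{Assumption}\label{ass:graph}
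Each $\bar{\mathcal G}_p$ contains a directed path from node $0$ to every other node.
\end{Assumption}

\begin{Assumption}\label{ass:reg}
The eigenvalues of $S$ are semisimple and lie on the imaginary axis. There are smooth maps $\mathbf z_i(v,w)$ with $\frac{\partial\mathbf z_i}{\partial v}Sv=f_i(\mathbf z_i,q,v,w)$, and the functions $\mathbf u_i=b_i^{-1}\big(\frac{\partial q}{\partial v}Sv-g_i(\mathbf z_i,q,v,w)\big)$ are polynomials in $v$ whose coefficients depend on $w$.
\end{Assumption}

We quote two standard facts. Under Assumption~\ref{ass:graph}, each $H_p$ is an $\mathcal M$ matrix \cite[Lemma 4]{HH}. Under Assumption~\ref{ass:reg}, there are Hurwitz matrices $M_i$, columns $B_i$, rows $\Psi_i$ and continuous maps $\theta_i(v,w)$ such that $\dot\theta_i=M_i\theta_i+B_i\mathbf u_i$ and $\mathbf u_i=\Psi_i\theta_i$ along $\dot v=Sv$; see \cite{Huang} or \cite[Remark 2.6]{LH2}.

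As in \cite{DH,LH0}, attach the internal model $\dot\eta_i=M_i\eta_i+B_iu_i$ and put
\[
\bar z_i=z_i-\mathbf z_i,\qquad \tilde\eta_i=\eta_i-\theta_i-b_i^{-1}B_ie_i,\qquad \bar u_i=u_i-\Psi_i\eta_i.
\]
Differentiation gives
\begin{equation}\label{aug}
\begin{split}
\dot{\bar z}_i&=\bar f_i(\bar z_i,e_i,d),\\
\dot{\tilde\eta}_i&=M_i\tilde\eta_i+\delta_i(\bar z_i,e_i,d),\\
\dot e_i&=\bar g_i(\bar z_i,e_i,d)+b_i\Psi_i\tilde\eta_i+\Psi_iB_ie_i+b_i\bar u_i.
\end{split}
\end{equation}
Here $\bar f_i=f_i(\bar z_i+\mathbf z_i,e_i+q,v,w)-f_i(\mathbf z_i,q,v,w)$, the map $\bar g_i$ is formed from $g_i$ in the same way, and $\delta_i=b_i^{-1}(M_iB_ie_i-B_i\bar g_i)$. All three vanish when $(\bar z_i,e_i)=0$, and $b_i$ has a positive lower bound on $\mathbb D$. So \eqref{aug} is an instance of \eqref{plant} with $Z_i=\col(\bar z_i,\tilde\eta_i)$.

\begin{Assumption}\label{ass:z}
The subsystems $\dot{\bar z}_i=\bar f_i(\bar z_i,e_i,d)$ satisfy Assumption~\ref{ass:iss}.
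\end{Assumption}

\begin{Lemma}\label{lem:aug}
Under Assumption~\ref{ass:z}, the $Z_i$ subsystems of \eqref{aug} satisfy Assumption~\ref{ass:iss}, with a smaller decay rate.
\end{Lemma}

\begin{proof}
We omit the index $i$. Let $W(\bar z)$ be the Lyapunov function from Assumption~\ref{ass:z}, with associated $\alpha_1$, $\lambda$ and $\pi$, and put $\Pi=e^2+\pi(e)/\lambda$. Let $Q$ be the positive definite solution of $QM+M^TQ=-2I$. Step 1 of the proof of Theorem~\ref{thm:main}, with $W$ and $Q\delta$ in place of $V$ and $G$, provides $\Theta$ such that $\frac{d}{dt}\Theta(W)\le\lambda\Theta(\Pi)-\lambda\Theta(W)$ and
\[
\frac{d}{dt}\,\tilde\eta^TQ\tilde\eta\le-\|\tilde\eta\|^2+\|Q\delta\|^2\le-\|\tilde\eta\|^2+\Theta(W)+\Theta(\Pi).
\]
Hence $\hat V=\frac2\lambda\Theta(W)+\tilde\eta^TQ\tilde\eta$ satisfies
\[
\frac{d}{dt}\hat V\le-\Theta(W)-\|\tilde\eta\|^2+3\Theta(\Pi)\le-\min\Big\{\frac\lambda2,\frac1{\|Q\|}\Big\}\hat V+3\Theta(\Pi).
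\]
The last term is a smooth positive definite function of $e$. With $s=\|Z\|$, one of $\|\bar z\|$ and $\|\tilde\eta\|$ is at least $s/2$, so
\[
\hat V\ge\min\Big\{\frac2\lambda\,\alpha_1\Big(\frac s2\Big),\ \frac{s^2}{4\|Q^{-1}\|}\Big\}.
\]
This is a class $\mathcal K_\infty$ lower bound with the required behavior at $0$. A class $\mathcal K_\infty$ upper bound exists because $\hat V$ is continuous and $\hat V(0)=0$. Finally, take the smallest of the $N$ decay rates.
\end{proof}

\begin{Theorem}\label{thm:reg}
Let Assumptions~\ref{ass:graph}--\ref{ass:z} hold, and define $\mu_0$ by \eqref{consts}. There are $\lambda_0>0$ and a positive real analytic function $\rho$ with the following property. For all $\tau_d>(\ln\mu_0)/\lambda_0$, all $N_0$ and all $\sigma\in S_{ave}[\tau_d,N_0]$, every solution of \eqref{followers} with $d(t)\in\mathbb D$ under the control law
\[
u_i=-\rho(e_{vi})e_{vi}+\Psi_i\eta_i,\qquad\dot\eta_i=M_i\eta_i+B_iu_i
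\]
exists and is bounded on $[0,\infty)$, and $e(t)\to0$.
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:aug}, Theorem~\ref{thm:main} applies to \eqref{aug}. Thus $\bar z_i$, $\tilde\eta_i$ and $e_i$ exist for all time and tend to zero. The original states are bounded because $\mathbf z_i$, $q$, $\theta_i$ and $b_i^{-1}$ are bounded on $\mathbb D$.
\end{proof}

\section{Conclusion}

The stabilization theorem of Liu and Huang follows from the Lyapunov functions \eqref{U}, each the sum of a convex function of the given exp-ISS Lyapunov function and a squared weighted maximum norm. Only the norm changes when the network switches, so a finite dwell time bound can be read off from the weights and the decay rate. The same convexity step extends the result to cooperative output regulation under the usual internal model assumptions.

\begin{thebibliography}{99}

\bibitem{Dong}
J.-G. Dong (2016). Stability of switched positive nonlinear systems. \emph{International Journal of Robust and Nonlinear Control}, 26(14), 3118--3129.

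\bibitem{DH}
Y. Dong and J. Huang (2014). Cooperative global robust output regulation for nonlinear multi-agent systems in output feedback form. \emph{Journal of Dynamic Systems, Measurement, and Control}, 136(3), 031001.

\bibitem{FBJ}
H. R. Feyzmahdavian, B. Besselink and M. Johansson (2016). Stability analysis of monotone systems via max-separable Lyapunov functions. arXiv:1607.07966.

\bibitem{HM}
J. P. Hespanha and A. S. Morse (1999). Stability of switched systems with average dwell-time. \emph{Proceedings of the 38th IEEE Conference on Decision and Control}, 2655--2660.

\bibitem{HH}
J. Hu and Y. Hong (2007). Leader-following coordination of multi-agent systems with coupling time delays. \emph{Physica A}, 374(2), 853--863.

\bibitem{Huang}
J. Huang (2004). \emph{Nonlinear Output Regulation: Theory and Applications}. Philadelphia: SIAM.

\bibitem{LFM}
Z. Lin, B. Francis and M. Maggiore (2007). State agreement for continuous-time coupled nonlinear systems. \emph{SIAM Journal on Control and Optimization}, 46(1), 288--307.

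\bibitem{LH0}
W. Liu and J. Huang (2015). Cooperative global robust output regulation for a class of nonlinear multi-agent systems with switching network. \emph{IEEE Transactions on Automatic Control}, 60(7), 1963--1968.

\bibitem{LH}
W. Liu and J. Huang (2015). Cooperative global robust stabilization for a class of nonlinear multi-agent systems and its application. arXiv:1508.04505.

\bibitem{LH2}
W. Liu and J. Huang (2017). Cooperative global robust output regulation for a class of nonlinear multi-agent systems by distributed event-triggered control. arXiv:1707.08421.

\bibitem{PH}
C. Peng and J. Huang (2026). Cooperative output regulation for a class of uncertain nonlinear multi-agent systems with prescribed performance. arXiv:2612.20939.

\bibitem{Rantzer}
A. Rantzer (2015). Scalable control of positive systems. \emph{European Journal of Control}, 24, 72--80.

\bibitem{ST}
E. D. Sontag and A. R. Teel (1995). Changing supply functions in input/state stable systems. \emph{IEEE Transactions on Automatic Control}, 40(8), 1476--1478.

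\bibitem{SH}
Y. Su and J. Huang (2015). Cooperative global output regulation for nonlinear uncertain multi-agent systems in lower triangular form. \emph{IEEE Transactions on Automatic Control}, DOI 10.1109/TAC.2015.2400713.

\bibitem{Yang}
T. Yang, Z. Meng, G. Shi, Y. Hong and K. H. Johansson (2014). Network synchronization with nonlinear dynamics and switching interactions. arXiv:1401.6541.

\end{thebibliography}
\end{document}
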